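# Joint Estimation of Independent Parameters under the Minimum Error Entropy Criterion

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Under the mean square error, independent estimation problems are best solved one at a time. We show that this fails under the minimum error entropy (MEE) criterion, for Shannon entropy and for Renyi entropy of every order $0<\alpha<\infty$. Under a mild finiteness condition, which is automatic for $\alpha>1$, we give an exact single-letter formula for the least error entropy per parameter when many independent copies of a problem are estimated jointly. The formula requires neither symmetry nor unimodality. If the observation takes at most $N$ values, the largest possible saving per parameter is $\log\log N$, up to an additive constant depending only on $\alpha$, and scalar parameters already achieve it. Nothing is saved when the conditional density is symmetric and unimodal (rotation invariant in the multivariate case).**

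## I. INTRODUCTION

An estimation problem $P$ consists of a random parameter $X\in\mathbb R^n$ and an observation $Y\in\mathbb R^m$. Let $F$ be the distribution of $Y$, and suppose that $X$ has a jointly measurable conditional probability density function (PDF) $p(x|y)$. For a Borel estimator $g$, the error $E=X-g(Y)$ has PDF

$$p^g(x)=\int p(x+g(y)|y)\,dF(y). \tag{1}$$

The information potential and the Renyi entropy of a PDF $f$ are

$$V_\alpha(f)=\int f^\alpha dx,\qquad H_\alpha(f)=\frac{1}{1-\alpha}\log V_\alpha(f)\qquad(\alpha>0,\ \alpha\ne1),$$

and $H_1(f)=-\int f\log f\,dx$ is the Shannon entropy. Logarithms are natural. The optimal risk under the MEE criterion is

$$H^*_\alpha(P)=\inf_g H_\alpha(p^g). \tag{2}$$

Weidemann and Stear [12] showed that minimizing the Shannon error entropy amounts to minimizing the mutual information $I(Y;E)$. The minimizer is known when $p(x|y)$ is conditionally symmetric and unimodal (CSUM), that is, a non-increasing function of $\|x-\mu(y)\|_2$. It is then the conditional median $\mu$. For Shannon entropy this is due to Otáhal [10] for finitely many observation values and to Chen and Geman [3] in general. Chen, Wang, Zheng and Príncipe [2] extended it to Renyi entropy and asked what happens for general conditional densities.

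These works treat a single problem. Let $P\otimes P'$ be the problem of estimating $(X,X')$ from $(Y,Y')$, where the pairs $(X,Y)$ and $(X',Y')$ are independent, and let $P^k$ be the product of $k$ copies of $P$. Separate estimation gives

$$H^*_\alpha(P\otimes P')\le H^*_\alpha(P)+H^*_\alpha(P'). \tag{3}$$

Since $Y'$ carries no information about $X$, the analogue of (3) is an equality for every Bayes risk whose loss is a sum over the parameters. Is (3) an equality as well? If not, what is the best error entropy per parameter, and how far below $H^*_\alpha(P)$ can it lie? Table 1 summarizes our answers.

| Risk | Problem | Limiting risk per parameter | Saving over separate estimation |
|---|---|---|---|
| Mean square or absolute error | any | same as for one copy | none |
| Error entropy | CSUM | $H_\alpha(p^\mu)$ | none |
| Error entropy | general | $\bar H_\alpha(P)$, defined in (6) | can be arbitrarily large |
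| Error entropy | $N$ observation values | $\bar H_\alpha(P)$ | $\log\log N+O_\alpha(1)$ in the extreme case |

Table 1. Joint estimation of independent copies. The entropy rows assume regularity, as defined in Section II.

The closest earlier result comes from source coding. Zhao, Chia and Weissman [13] found the least compression rate of the output of a finite-alphabet channel whose controller knows the whole state sequence. For $\alpha=1$, formula (6) is their formula, which we carry over to densities. For $\alpha=2$, it has the shape of the relaxation $\mathrm{val}_+$ that Dinur and Steurer [4] introduced as a multiplicative approximation to the value of a projection game. We borrow two of their devices: absorbing one factor of a product into an index set, and rounding by thresholds and correlated sampling. We use the latter in the Poisson form of Li and El Gamal [8].

To our knowledge, the exact formula for general Renyi orders and the sharp size of the saving are new. Related logarithmic gaps occur in channel simulation [1] and between weak and strong type factorizations of operators [11]. The difficulty here is to produce such a gap when the estimator can only translate densities and every translation is allowed. We do so by completing squares over a finite field, as in the construction of small Kakeya sets [9].

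## II. MAIN THEOREMS AND THE PROOFS

Fix $\alpha\in(0,\infty)$. We call $P$ *regular* if $H^*_\alpha(P)<+\infty$ and, when $\alpha=1$, also $\mathbb E|\log p(X|Y)|<\infty$. Every problem is regular when $\alpha>1$, and products of regular problems are regular. When $\alpha=1$ we write $h=-\mathbb E\log p(X|Y)$, so that $H_1(p^g)=h+I(Y;E)$. The Lebesgue measure of a set $S$ is denoted by $|S|$ and its cardinality by $\#S$.

A *scheme* consists of a channel $Q(u|y)$ from $Y$ to a finite set, together with an estimator $g_u$ for each output symbol $u$. For $\alpha\ne1$, its *cost* is

$$C=\frac{\log W}{1-\alpha},\qquad W=\sum_u\int\left(\int Q(u|y)^{1/\alpha}\,p(x+g_u(y)|y)\,dF(y)\right)^{\alpha}dx. \tag{4}$$

For $\alpha=1$, draw $U$ from $Q(\cdot|Y)$, independently of $X$ given $Y$, and put $E=X-g_U(Y)$. The cost is then

$$C=I(Y;U)+H_1(E|U)=h+I(Y;U,E). \tag{5}$$

Define

$$\bar H_\alpha(P)=\inf_{\text{schemes}}C. \tag{6}$$

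A scheme with one symbol is an ordinary estimator, so $\bar H_\alpha(P)\le H^*_\alpha(P)$. The value $-\infty$ is allowed.

*Theorem 1:* For all regular problems $P$ and $P'$,

$$\lim_{k\to\infty}\frac1kH^*_\alpha(P^k)=\bar H_\alpha(P), \tag{7}$$

$$H^*_\alpha(P\otimes P')\ge\bar H_\alpha(P)+H^*_\alpha(P'). \tag{8}$$

*Remark*: Thus (3) is an equality for every regular $P'$ if and only if $\bar H_\alpha(P)=H^*_\alpha(P)$. When $\bar H_\alpha(P)$ is finite, (8) also shows that $H^*_\alpha(P^k)-k\bar H_\alpha(P)$ is non-decreasing in $k$. In that case, if joint estimation helps at all, no finite block length reaches the limit.

*Remark*: Suppose $\alpha\neq1$ and $Y$ takes finitely many values, with probabilities $\pi_y$. Let $\Phi(t)$ be the optimal information potential, over all shifts, of the unnormalized mixture with weights $t_y^{1/\alpha}$. This function is homogeneous of degree one. By (7), the limiting potential per parameter is the concave envelope of $\Phi$ if $\alpha>1$, and its convex envelope if $\alpha<1$, evaluated at $t_y=\pi_y^\alpha$.

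*Theorem 2:* There is a constant $c_\alpha$, depending only on $\alpha$, such that the following hold for every $N\ge3$.

a) Every regular problem in which $Y$ takes at most $N$ values satisfies

$$H^*_\alpha(P)\le\bar H_\alpha(P)+\log\log N+c_\alpha. \tag{9}$$

b) There is such a problem, with $X\in\mathbb R$ and each $p(\cdot|y)$ uniform on a finite union of bounded intervals, for which both quantities are finite and

$$H^*_\alpha(P)\ge\bar H_\alpha(P)+\log\log N-c_\alpha. \tag{10}$$

*Remark*: By (7), $\bar H_\alpha(P^k)=k\bar H_\alpha(P)$. Applying (9) to $P^k$ therefore gives a rate of convergence:

$$k\bar H_\alpha(P)\le H^*_\alpha(P^k)\le k\bar H_\alpha(P)+\log k+\log\log N+c_\alpha.$$

*Proof of Theorem 1*: We first prove (8), and then turn schemes into block estimators. The proof of (8) produces schemes with a continuum of symbols, which the following lemma reduces to finite ones.

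*Lemma 1*: Let $P$ be regular, let $u$ range over a Euclidean space, and let $G(u,y)\in\mathbb R^n$ be Borel.

a) Let $\alpha\ne1$, let $\nu$ be a non-zero $\sigma$-finite measure, and let $r(u,y)\in[0,\infty)$ be Borel. Suppose that for every $y$, the integral $\int r(u,y)\,d\nu(u)$ is at most $1$ if $\alpha>1$, and at least $1$ if $\alpha<1$. Then $\bar H_\alpha(P)\le\frac{1}{1-\alpha}\log \widetilde W$, where

$$\widetilde W=\iint\left(\int r(u,y)^{1/\alpha}p(x+G(u,y)|y)\,dF(y)\right)^\alpha dx\,d\nu(u).$$

b) Let $\alpha=1$, and let $U$ be independent of $X$ given $Y$. Then $\bar H_1(P)\le h+I(Y;U,E)$, where $E=X-G(U,Y)$.

*Proof of Lemma 1*: In a), multiplying $\nu$ by a positive function of $u$ and dividing $r$ by it changes nothing, so we may take $\nu$ to be a probability measure. In b), we may assume $I(Y;U,E)<\infty$. We then let $\nu$ be the law of $U$, and $r$ the density of $(U,Y)$ with respect to $\nu\times F$.

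Fix $g_0$ with $H_\alpha(p^{g_0})<+\infty$. Draw $u_1,u_2,\dots$ independently from $\nu$, and set

$$S_\ell(y)=\frac1\ell\sum_{i=1}^\ell r(u_i,y),\qquad \tau_\ell(y)=\frac1{\max(1,S_\ell(y))}.$$

Define a random scheme on $\{0,1,\dots,\ell\}$ by

$$Q(0|y)=(1-S_\ell(y))_+,\qquad Q(i|y)=\frac{\tau_\ell(y)r(u_i,y)}{\ell},\qquad g_i=G(u_i,\cdot)\quad(i\ge1).$$

By the strong law of large numbers and Fubini's theorem, almost surely $S_\ell(y)\to\int r(u,y)\,d\nu(u)$ for $F$-almost every $y$.

For $\alpha\neq1$, symmetry shows that the symbols $1,\dots,\ell$ together contribute to $\mathbb EW$ the amount

$$\mathbb E\int\left(\int\big(\tau_\ell(y)r(u_1,y)\big)^{1/\alpha}p(x+G(u_1,y)|y)\,dF(y)\right)^\alpha dx. \tag{11}$$

(1) $\alpha>1$: Here $\tau_\ell\to1$, so Fatou's lemma applied to (11) gives $\liminf\mathbb EW\ge\widetilde W$.

(2) $0<\alpha<1$: Here (11) is at most $\widetilde W$. Since $Q(0|y)\to0$ and $V_\alpha(p^{g_0})<\infty$, the expected contribution of the symbol $0$ tends to zero by dominated convergence. Hence $\limsup\mathbb EW\le\widetilde W$.

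(3) $\alpha=1$: Here $\tau_\ell\to1$ and $Q(0|y)\to0$. Let $\psi_u$ be the PDF of $E$ given $U=u$. Let $D(u,y)$ be the relative entropy of $p(\cdot+G(u,y)|y)$ with respect to $\psi_u$, and let $D_0(y)$ be that of $p(\cdot+g_0(y)|y)$ with respect to $p^{g_0}$. Then $\int D_0\,dF<\infty$, and

$$I(Y;U,E)=\iint r\,(\log r+D)\,d\nu\,dF$$

converges absolutely.

Mutual information is at most the mean relative entropy to any fixed reference law. Use the reference that gives the symbol $0$ probability $\varepsilon$ and error PDF $p^{g_0}$, and gives each symbol $i\ge1$ probability $(1-\varepsilon)/\ell$ and error PDF $\psi_{u_i}$. With $r$ and $D$ evaluated at $(u_1,y)$, this yields

$$\mathbb EC\le h+\log\frac1{1-\varepsilon}+\mathbb E\int\tau_\ell\, r\,(\log r+D)\,dF+\mathbb E\int Q(0|y)\Big(\log\frac1\varepsilon+D_0\Big)dF.$$

Let $\ell\to\infty$, using dominated convergence, and then let $\varepsilon\to0$.

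Q.E.D. (Lemma 1)

We now prove (8), and may assume that $H^*_\alpha(P')$ is finite. Take any joint estimator, with errors $E=X-g(Y,Y')$ and $E'=X'-g'(Y,Y')$.

Every probability kernel into a Euclidean space can be realized as a Borel function of its argument and an independent uniform variable [6]. Without changing the law of $(X,Y,Y',E')$, we may therefore write $Y'=\chi(E',Z,Y)$, where $Z$ is uniform on $[0,1]$ and independent of $(X,Y,E')$. Put

$$U=(E',Z),\qquad G(u,y)=g(y,\chi(u,y)).$$

Then $E=X-G(U,Y)$, and $U$ is independent of $X$ given $Y$.

Suppose $\alpha\ne1$, and set $V'=\exp\{(1-\alpha)H^*_\alpha(P')\}$. Let $w(x'|y)$ be a finite version of the PDF of $E'$ given $Y=y$. It is the error PDF of the estimator $g'(y,\cdot)$ for $P'$. Hence $\int w^\alpha dx'\le V'$ if $\alpha>1$, and $\int w^\alpha dx'\ge V'$ if $\alpha<1$. Lemma 1 a) thus applies with $u=(x',z)$, Lebesgue measure on this set of pairs, and $r=w^\alpha/V'$.

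The joint PDF of $(E,E')$ is

$$\int_0^1\int w(x'|y)\,p\big(x+G(x',z,y)\,\big|\,y\big)\,dF(y)\,dz.$$

By Jensen's inequality in $z$, its potential is at most $V'\widetilde W$ if $\alpha>1$, and at least $V'\widetilde W$ if $\alpha<1$. In both cases,

$$H_\alpha(E,E')\ge H^*_\alpha(P')+\frac{\log\widetilde W}{1-\alpha}\ge H^*_\alpha(P')+\bar H_\alpha(P).$$

Suppose $\alpha=1$, and let $h'$ be the analogue of $h$ for $P'$. The chain rule gives

$$\begin{aligned}H_1(E,E')&=h'+I(Y';E'|Y)+h+I(Y;E')+I(Y,Y';E|E')\\&\overset{(A)}{\ge}H^*_1(P')+h+I(Y;U)+I(Y;E|U)\\&\overset{(B)}{\ge}H^*_1(P')+\bar H_1(P).\end{aligned}$$

Step (A) uses three facts: $g'(y,\cdot)$ is an estimator for $P'$; $I(Y;E')=I(Y;U)$; and $I(Y,Y';E|E')=I(Y,Z;E|E')\ge I(Y;E|U)$. Step (B) is Lemma 1 b).

This proves (8). By induction, $H^*_\alpha(P^k)\ge k\bar H_\alpha(P)$. The opposite bound comes from the next proposition.

*Proposition 1:* Consider a scheme of cost $C<+\infty$, and let $K=\sum_u\sup_yQ(u|y)$. If $\alpha\ne1$, then for all $k\ge1$ and $0<\varepsilon<1$,

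$$H^*_\alpha(P^k)\le kC+\frac{k}{|\alpha-1|}\log\frac1{1-\varepsilon}+\log\left(\alpha^{\frac1{\alpha-1}}+\frac k\alpha\log\frac{K}{\varepsilon(1-\varepsilon)}\right). \tag{12}$$

If $\alpha=1$, then

$$H^*_1(P^k)\le kC+\log(1+k\log_2K)+4\log2. \tag{13}$$

*Proof of the Proposition*: For $\alpha\ne1$ we need a rounding lemma.

*Lemma 2*: Let $\alpha\ne1$. Suppose a scheme of cost $C$ has $Q(u|y)=\nu(u)r(u,y)$, where $\nu(u)>0$ and $r$ takes values in $\{0\}\cup[a,b]$, with $0<a\le b<\infty$. Then

$$H^*_\alpha(P)\le C+\log\left(\alpha^{\frac1{\alpha-1}}+\frac1\alpha\log\frac ba\right). \tag{14}$$

*Proof of Lemma 2*: Let $\Pi$ be a Poisson process of points $\zeta=(u,s,t)$, with $0<s<b$, $t>0$ and intensity $\nu(u)\,ds\,dt$. Say that $y$ *accepts* $\zeta$ if $s<r(u,y)$. Since $\sum_u\nu(u)r(u,y)=1$, the points accepted by $y$ arrive at unit rate in $t$.

Let $y$ select the first point it accepts, and put $g(y)=g_u(y)$, where $u$ is the symbol of that point. Almost surely this defines $g$ for $F$-almost every $y$, and

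$$p^g=\sum_{\zeta\in\Pi}f_\zeta,\qquad f_\zeta(x)=\int_{\{y\text{ selects }\zeta\}}p(x+g_u(y)|y)\,dF(y).$$

If a fixed point $\zeta=(u,s,t)$ is added to $\Pi$, any $y$ that accepts it selects it with probability $e^{-t}$. For this added point,

$$\mathbb Ef_\zeta(x)=e^{-t}m_{u,x}(s),\qquad m_{u,x}(s)=\int_{\{r(u,y)>s\}}p(x+g_u(y)|y)\,dF(y).$$

The Mecke formula [7] states that, for non-negative $\Psi$, the mean of $\sum_{\zeta\in\Pi}\Psi(\zeta,\Pi)$ is the integral of $\mathbb E\Psi(\zeta,\Pi\cup\{\zeta\})$ against the intensity. For $\alpha>1$ we obtain

$$\mathbb EV_\alpha(p^g)\overset{(C)}{\ge}\mathbb E\sum_{\zeta\in\Pi}\int f_\zeta^\alpha\,dx\overset{(D)}{\ge}\frac1\alpha\sum_u\nu(u)\int\!\!\int_0^b m_{u,x}(s)^\alpha\,ds\,dx. \tag{15}$$

Here (C) is superadditivity of the $\alpha$-th power. Step (D) uses the Mecke formula, Jensen's inequality and $\int_0^\infty e^{-\alpha t}dt=1/\alpha$.

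Define $\phi(s)=a^{1/\alpha-1}$ on $(0,a)$ and $\phi(s)=\alpha^{-1}s^{1/\alpha-1}$ on $[a,b]$. Then $\int_0^r\phi=r^{1/\alpha}$ for every $r\in\{0\}\cup[a,b]$, and

$$\Lambda:=\int_0^b\phi^{\frac\alpha{\alpha-1}}ds=1+\alpha^{-\frac\alpha{\alpha-1}}\log\frac ba.$$

By Hölder's inequality and Fubini's theorem,

$$\int_0^bm_{u,x}^\alpha\,ds\ge\Lambda^{1-\alpha}\left(\int_0^bm_{u,x}\phi\,ds\right)^\alpha=\Lambda^{1-\alpha}\left(\int r^{1/\alpha}p(x+g_u(y)|y)\,dF(y)\right)^\alpha. \tag{16}$$

Thus $\mathbb EV_\alpha(p^g)\ge\alpha^{-1}\Lambda^{1-\alpha}W$. For $0<\alpha<1$, every inequality in (15) and (16) reverses, by subadditivity, concavity and the reverse Hölder inequality. In either case, optimizing over the realizations of $\Pi$ gives $H^*_\alpha(P)\le C+\log\Lambda+\frac{\log\alpha}{\alpha-1}$, which is (14).

Q.E.D. (Lemma 2)

Return to the scheme of the proposition. Discard unused symbols, and put $\nu(u)=\sup_yQ(u|y)$ and $r=Q/\nu$. Then $r\le1$ and $\sum_u\nu(u)=K\ge1$.

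If $\alpha>1$, replace $r$ by $(1-\varepsilon)r+\varepsilon/K$. This multiplies $W$ by at least $1-\varepsilon$. If $\alpha<1$, set the values of $r$ below $\varepsilon/K$ to zero and renormalize for each $y$. The deleted probability is at most $\varepsilon$, so $W$ is multiplied by at most $1/(1-\varepsilon)$.

In both cases the cost rises by at most $|\alpha-1|^{-1}\log\frac1{1-\varepsilon}$, and the non-zero values of the new $r$ lie in $[a,b]=[\varepsilon/K,\,1/(1-\varepsilon)]$. The product of $k$ copies of the new scheme is a scheme for $P^k$ with $k$ times the cost and with non-zero values in $[a^k,b^k]$. Lemma 2 gives (12).

For $\alpha=1$ we use the strong functional representation lemma [8]. It states that whenever $I=I(Y;U)<\infty$, one can write $U$ as a function of $(Y,Z)$, with $Z$ independent of $Y$ and, in nats,

$$H(U|Z)\le I+\log(1+I/\log2)+4\log2.$$

Take $Z$ independent of $(X,Y)$. For each value of $Z$, the rule $g_U(Y)$ is an ordinary estimator. Therefore

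$$H^*_1(P)\le h+I(Y;E|Z)\le h+H(U|Z)+I(Y;E|U,Z)\le h+H(U|Z)+I(Y;E|U).$$

The last step holds because $I(Y,Z;E|U)=I(Y;E|U)$. Also $I\le\log K$, as is seen from the reference law $\nu/K$. Applying these bounds to the product scheme gives (13).

Q.E.D. (Proposition 1)

Divide (12) or (13) by $k$, let $k\to\infty$ and then $\varepsilon\to0$, and take the infimum over schemes. This gives $\limsup_k H^*_\alpha(P^k)/k\le\bar H_\alpha(P)$.

Q.E.D. (Theorem 1)

*Proof of Theorem 2*: If $Y$ takes at most $N$ values, then $K\le N$ for every scheme on those values. Part a) is therefore Proposition 1 with $k=1$ and $\varepsilon=1/2$.

For part b) we build $L$ classes of observations. Any single estimator must spread the errors of class $j$ over a length of order at least $M_j$, where the $M_j$ grow geometrically. Mixing classes of such different scales costs about $\log L$ in entropy, and a scheme can avoid this cost. We use three lemmas, the first of which is the classical majorization inequality [5].

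*Lemma 3*: Let $f$ and $\tilde f$ be PDFs. Suppose that for every set $S$ of finite measure there is a set $\tilde S$ of the same measure with $\int_Sf\le\int_{\tilde S}\tilde f$. If $\alpha=1$, assume also that $\int\tilde f\,(\log\tilde f)_+<\infty$. Then $H_\alpha(f)\ge H_\alpha(\tilde f)$.

*Proof of Lemma 3*: For $t>0$, the choice $S=\{f>t\}$ gives

$$\int(f-t)_+\le\int(\tilde f-t)_+,\qquad\text{equivalently}\qquad\int\min(f,t)\ge\int\min(\tilde f,t).$$

Integrate the first inequality against $t^{\alpha-2}dt$ if $\alpha>1$, and the second if $\alpha<1$. For $\alpha=1$ use both, together with

$$s\log s=s+\int_1^\infty(s-t)_+\frac{dt}t-\int_0^1\min(s,t)\frac{dt}t.$$

Q.E.D. (Lemma 3)

The second lemma transfers configurations from a finite group to the line.

*Lemma 4*: To every $A\subset\mathbb Z_3^d$ one can associate finite unions of unit intervals $\hat A,A^+\subset\mathbb R$ with the following properties.

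a) $|\hat A|=d^d\,\#A$ and $|A^+|\le e\,d^d\,\#A$.

b) If a translate of $A$ lies in $B$, then a translate of $\hat A$ lies in $B^+$.

c) For any sets $A_1,\dots,A_\beta$ and real numbers $a_1,\dots,a_\beta$,

$$\Big|\bigcap_i(\hat A_i-a_i)\Big|\le d^d\max_{b_1,\dots,b_\beta\in\mathbb Z_3^d}\#\bigcap_i(A_i+b_i).$$

*Proof of Lemma 4*: Let $A[s]$ be the set of $\xi\in\{0,\dots,3s-1\}^d$ whose residue modulo $3$ lies in $A$. The additive map $\iota(\xi)=\sum_i\xi_i(6d)^{i-1}$ is injective on the integer points of $(-3d,3d)^d$. Put

$$\hat A=\iota(A[d])+[0,1),\qquad A^+=\iota(A[d+1])+[0,1).$$

Part a) follows from $(d+1)^d\le e\,d^d$. Part b) follows by representing the translation in $\{0,1,2\}^d$.

For c), finite sets $T_i\subset\mathbb Z$ satisfy

$$\Big|\bigcap_i\big(T_i+[0,1)-a_i\big)\Big|=\int_0^1\#\bigcap_i\big(T_i-\lfloor a_i+s\rfloor\big)\,ds. \tag{17}$$

It thus suffices to count the common points of integer translates of the sets $\iota(A_i[d])$. Fix one common point, arising from vectors $\xi^i\in A_i[d]$, and let any other arise from vectors $\eta^i\in A_i[d]$. Then $\iota(\eta^i-\xi^i)$ does not depend on $i$, and by injectivity neither does $\eta^i-\xi^i$. So the residue of $\eta^1$ lies in $\bigcap_i(A_i+\xi^1-\xi^i)$. Each residue has $d^d$ representatives in the box, which proves c).

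Q.E.D. (Lemma 4)

We now construct the problem. Let $\beta=\lfloor\alpha\rfloor+2$ and $\kappa=2\beta-1$, and fix an integer $L\ge1$. Let $\mathbb F=\mathbb F_3[\theta]$ be the field with $q=3^{2L(\beta-1)}$ elements. For $i\le2L$, let $\mathcal D_i$ be the $\mathbb F_3$-span of $1,\theta,\dots,\theta^{i-1}$, which has $3^i$ elements. Identify the additive group $\mathbb F^\kappa\times\mathbb F^3$ with $\mathbb Z_3^d$, and write its points as $(t,z_0,z_1,z_2)$.

The observation values are the triples $y=(j,c,\omega)$ with $1\le j\le L$, $c\in\mathcal D_{L+j}$ and $\omega\in\mathbb F^\kappa$. Define

$$A_y=\{(t,z_0,z_1,z_2):\ z_0+cz_1=t\cdot t,\ \ z_2-\theta^jz_1=2\,\omega\cdot t\}, \tag{18}$$

a set of $q^{\kappa+1}$ points. Put

$$v=d^dq^{\kappa+2},\qquad M_j=3^{L+j}v,\qquad\rho=1-\frac1\alpha,\qquad\Sigma=\sum_{j=1}^LM_j^\rho.$$

The class $J$ of the observation equals $j$ with probability $\pi_j=M_j^\rho/\Sigma$. Given $J$, the pair $(c,\omega)$ is uniform. Given $Y=y$, the parameter $X$ is uniform on $\hat A_y$, which has measure $v/q$. There are finitely many conditional PDFs, each bounded and with bounded support, so $H^*_\alpha(P)$ is finite. By part a), so is $\bar H_\alpha(P)$.

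Let $T=\rho^{-1}\log(\Sigma/L)$ if $\alpha\ne1$, and $T=L^{-1}\sum_j\log M_j$ if $\alpha=1$. We will show that

$$\bar H_\alpha(P)\le T+1,\qquad H^*_\alpha(P)\ge T+\log L-O_\alpha(1). \tag{19}$$

(1) *A scheme of cost at most $T+1$.* For $u=(u_1,u_2)\in\mathcal D_L^2$, let

$$B_u=\{(t,z_0,z_1,z_2):\ z_0+u_1z_1+u_2z_2=t\cdot t\}.$$

This set has $q^{\kappa+2}$ points, so $|B_u^+|\le ev$.

Call $u$ *compatible* with $y=(j,c,\omega)$ if $u_1+\theta^ju_2=c$. The map $u\mapsto u_1+\theta^ju_2$ is $\mathbb F_3$-linear from $\mathcal D_L^2$ onto $\mathcal D_{L+j}$, so $y$ has exactly $3^{L-j}$ compatible symbols. Let $Q(\cdot|y)$ be uniform on them.

If $u$ is compatible with $y$, every point of $A_y$ satisfies

$$z_0+u_1z_1+u_2z_2=t\cdot t+2u_2\,\omega\cdot t=(t+u_2\omega)\cdot(t+u_2\omega)-u_2^2\,\omega\cdot\omega.$$

Hence $A_y+(u_2\omega,\ u_2^2\,\omega\cdot\omega,\ 0,\ 0)\subset B_u$. By Lemma 4 b), we can choose $g_u(y)$ so that $\hat A_y-g_u(y)\subset B_u^+$.

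For $\alpha\ne1$, the inner integral in (4) is now a function of $x$ supported in $B_u^+$, with total mass

$$\sum_j\pi_j\,3^{-(L+j)}\,3^{(j-L)/\alpha}=3^{-2L/\alpha}\,v^\rho\,\frac L\Sigma.$$

Apply Jensen's inequality on $B_u^+$ and sum over the $3^{2L}$ symbols. This gives $W\ge e^{1-\alpha}(L/\Sigma)^\alpha$ for $\alpha>1$, and the reverse inequality for $\alpha<1$. Thus $C\le T+1$.

For $\alpha=1$, the symbol $U$ is uniform, so $I(Y;U)=T-\log v$. Since $H_1(E|U)\le\log(ev)$, again $C\le T+1$.

(2) *A lower bound for every estimator.* Fix $g$, and let $f_j$ be the PDF of its error given $J=j$.

*Lemma 5*: $\int f_j^\beta\,dx\le3M_j^{1-\beta}$.

*Proof of Lemma 5*: Draw $y_i=(j,c_i,\omega_i)$, $1\le i\le\beta$, independently from class $j$. Let $\mathcal N$ be the largest possible number of common points of translates of $A_{y_1},\dots,A_{y_\beta}$. Expanding the power and using Lemma 4 c),

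$$\int f_j^\beta\,dx\le(q/v)^\beta d^d\,\mathbb E\mathcal N=v^{1-\beta}q^{\beta-\kappa-2}\,\mathbb E\mathcal N. \tag{20}$$

A translate of $A_{y_i}$ is described by two equations of the form

$$z_0+c_iz_1=(t-s_i)\cdot(t-s_i)+\text{const},\qquad z_2-\theta^jz_1=2\,\omega_i\cdot t+\text{const}.$$

Suppose that the vectors $\omega_i-\omega_1$, $2\le i\le\beta$, are linearly independent. Subtracting the second equations leaves $q^{\kappa-\beta+1}$ choices of $t$. Since $(t,z_1)$ determines the point, $\mathcal N\le q^{\kappa-\beta+2}$. If in addition the $c_i$ are not all equal, the first equations determine $z_1$ from $t$, and $\mathcal N\le q^{\kappa-\beta+1}$.

All the $c_i$ are equal with probability $3^{(L+j)(1-\beta)}$. Linear dependence has probability at most $\sum_{i=0}^{\beta-2}q^{i-\kappa}\le q^{-\beta}$, and in that event we use $\mathcal N\le q^{\kappa+1}$. Substituting in (20),

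$$\int f_j^\beta\,dx\le v^{1-\beta}\left(3^{(L+j)(1-\beta)}+\frac2q\right)\le3M_j^{1-\beta},$$

because $q\ge3^{(L+j)(\beta-1)}$.

Q.E.D. (Lemma 5)

Let $\gamma=1-1/\beta$, so that $\gamma>\rho$ and $\gamma\ge1/\beta$. Lemma 5 and Hölder's inequality give, for every set $S$,

$$\int_Sp^g\,dx\le\sum_j\pi_j\min\left\{1,\left(\frac{3|S|}{M_j}\right)^\gamma\right\}.$$

The right side equals $\Pr(R/3\le|S|)$, where $R=M_J\,\eta^{1/\gamma}$ and $\eta$ is uniform on $(0,1)$ and independent of $J$. By Lemma 3,

$$H_\alpha(p^g)\ge H_\alpha(R)-\log3.$$

Summing a geometric series bounds the PDF of $R$:

$$f_R(x)=\frac{\gamma x^{\gamma-1}}\Sigma\sum_{j:\,M_j>x}M_j^{\rho-\gamma}\le\frac{c_0}\Sigma\,x^{-1/\alpha}\quad(x>0),\qquad c_0=\frac\gamma{1-3^{\rho-\gamma}}.$$

For $\alpha\ne1$ we have $\mathbb ER^{-\rho}=\dfrac{L}{\Sigma\,(1-\rho/\gamma)}$, and therefore

$$H_\alpha(R)=\frac{\log\mathbb Ef_R(R)^{\alpha-1}}{1-\alpha}\ge\log\frac\Sigma{c_0}+\frac{\log\mathbb ER^{-\rho}}{1-\alpha}=T+\log L-\log c_0-\frac{\log(1-\rho/\gamma)}{1-\alpha}.$$

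For $\alpha=1$ we have $\Sigma=L$, and

$$H_1(R)\ge\log\frac L{c_0}+\mathbb E\log R=T+\log L-\log c_0-\frac1\gamma.$$

This proves (19).

Finally, $Y$ takes at most $3^{2L+1}q^\kappa\le3^{4\beta^2L}$ values. Choosing $L=\lfloor(\log_3N)/(4\beta^2)\rfloor$ proves (10) for $N\ge3^{4\beta^2}$. For smaller $N$, take $Y$ constant and $X$ uniform on an interval, and enlarge $c_\alpha$.

Q.E.D. (Theorem 2)

The formula can be evaluated exactly in some cases. The first shows that, in the setting of [2] and [3], no independent companion problem can help.

*Corollary 1:* If $P$ is regular and CSUM, then $\bar H_\alpha(P)=H^*_\alpha(P)=H_\alpha(p^\mu)$, and (3) is an equality for every regular $P'$.

*Proof of the Corollary*: The mass that $p(\cdot+g_u(y)|y)$ gives to a set is at most the mass that $p(\cdot+\mu(y)|y)$ gives to the centered ball of the same measure. This remains true after mixing with any weights. By Lemma 3, replacing every $g_u$ by $\mu$ does not increase the cost of a scheme.

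Now $\sum_uQ(u|y)=1$, so Minkowski's integral inequality gives $W\le V_\alpha(p^\mu)$ for $\alpha>1$, and its reverse form gives $W\ge V_\alpha(p^\mu)$ for $\alpha<1$. For $\alpha=1$, use $I(Y;U,E)\ge I(Y;E)$. Thus every scheme costs at least $H_\alpha(p^\mu)$. The last assertion follows from (8).

Q.E.D. (Corollary 1)

*Example*: Three observation values are enough for a strict saving. Let $\alpha=2$, let $Y$ be uniform on $\{1,2,3\}$, and let $X$ given $Y=y$ be uniform on $T_y+[0,1)$, where

$$T_1=\{0,1,10\},\qquad T_2=\{0,1,4\},\qquad T_3=\{0,10,14\}.$$

For integer shifts $g$, two of the sets $T_y-g(y)$ share at most two points. The three pairs share two points exactly when $g(1)=g(2)$, $g(1)=g(3)$ and $g(3)=g(2)+10$, respectively. These conditions cannot all hold. Up to relabeling, the matrix of overlaps is therefore entrywise at most

$$\begin{pmatrix}3&2&2\\2&3&1\\2&1&3\end{pmatrix}.$$

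The three relabelings are attained by $g=(0,0,0)$, $(0,0,10)$ and $(10,0,10)$. By (17), real shifts give averages of the matrices for integer shifts.

The entries sum to $19$, so the best potential for one copy is $19/81$. The largest eigenvalue is $\lambda=(7+\sqrt{33})/2$, so every scheme has $W\le3\lambda/81$. Equality holds if the three estimators above are used as the symbols, with $\sqrt{Q(u|\cdot)}$ the corresponding positive unit eigenvectors. Hence

$$\lim_{k\to\infty}\frac1kH^*_2(P^k)=\log\frac{54}{7+\sqrt{33}}<\log\frac{81}{19}=H^*_2(P).$$

## III. CONCLUSION

Under the MEE criterion, an estimator can profit from observations that are independent of the parameter being estimated. For regular problems and every order $0<\alpha<\infty$, the least error entropy per parameter is given by the single-letter formula (6). It equals the error entropy of the conditional median under the CSUM condition. With $N$ observation values, the largest possible saving over separate estimation is $\log\log N+O_\alpha(1)$.
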